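\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SPD}{\mathit{SPD}}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\EBS}{\mathit{EBS}}

\title[Images of balls under Fr\'echet maps]{Images of balls under Fr\'echet maps: A short proof via parallel chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The squared Fr\'echet map $F$ sends a point of $\R^m$ to its squared distances from $m$ affinely independent reference points. Shi, Charon, Mang, Labate and Azencott proved that its range is a solid paraboloid, and that it takes disjoint balls on one side of the reference hyperplane to linearly separable ellipsoids. We give a short proof that neither inverts $F$ nor computes an equation of the ellipsoid. On the boundary of a ball, $F$ agrees with an affine map, and the two maps have the same image on every chord perpendicular to the reference hyperplane. We also give an elementary proof, under a weaker hypothesis, of the companion convexity theorem for unsquared distances, and we shorten the proof of a related theorem on positive definite matrices.
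\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The $k$-means algorithm is cheap in a vector space, where a centroid is an average, and costly on a manifold, where each centroid solves an optimization problem. Shi, Charon, Mang, Labate and Azencott \cite{shi} avoid this cost by replacing each data point with its list of distances, or squared distances, to some reference points. They then cluster these lists. The replacement is called a \emph{Fr\'echet map}.

Euclidean $k$-means divides clusters by hyperplanes, so the method can recover two groups only if their images are linearly separable. The guarantee of this kind in \cite{shi} is Theorem~2 there, which describes the images of Euclidean balls. We regard it as the main theorem of that paper, and our purpose is to simplify its proof.

\subsection{Contributions}

\begin{itemize}
\item We prove all of \cite[Theorem~2]{shi} (Theorem~\ref{thm:main} below). The original proof inverts $F$ by means of a Gram matrix, substitutes the inverse into the inequality of the ball, removes a square root, and classifies the resulting quadric. We replace these four steps by the fact that a segment is determined by its endpoints. The argument also gives the ellipsoid explicitly.
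\item We prove a stronger form of the convexity theorem for unsquared distances \cite[Theorem~3]{shi} (Theorem~\ref{thm:one}). The original proof estimates a second fundamental form and invokes Sacksteder's theorem \cite{sacksteder}. We obtain supporting hyperplanes from the triangle inequality. Our hypothesis is a less restrictive condition of the kind asked for in \cite{shi}.
\item We reduce the description of the singular set on positive definite matrices \cite[Theorem~6]{shi} to taking one trace (Theorem~\ref{thm:spd}).
\end{itemize}
No result of \cite{shi} is used in the proofs.

\subsection{Limitations}

As in \cite{shi}, the statements about balls concern Euclidean space only. We do not claim that the condition of Theorem~\ref{thm:one} is necessary. We do not revisit the generic immersion results \cite[Theorems~4 and~5]{shi}, whose proofs are already short, or the classification of totally geodesic hypersurfaces given there.

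\subsection{Related Work}

The description of the range is essentially known from earlier work. It rests on the lifting to a paraboloid familiar from computational geometry \cite{es}. Ichiki and Nishimura \cite[Proposition~2.1 and Corollary~2.1]{in} showed that $F$ is a fold along the reference hyperplane, and the first step of our proof is a version of their change of coordinates. Beck \cite{beck} proved convexity of the range for a class of quadratic maps of this type.

Subtracting two sphere equations to get an affine one is the classical construction of the radical hyperplane. In \cite{in,shi} it is applied to spheres about the reference points. We subtract the equation of the given ball instead, and then compare images chord by chord. We are not aware of an earlier use of this argument for the theorem.

There is also a hyperbolic interpretation. Up to an affine map, $F$ passes from the half-space model to a projective model of hyperbolic space, in which balls are ellipsoids and bisectors are flat; see \cite{cfkp} for the standard models and \cite{nn} for bisectors. One could deduce the theorem this way, but the work would then lie in comparing the models and identifying their balls. We use none of this, although Remark~\ref{rem:sep} is an analogue of the affine Voronoi diagrams of \cite{nn}.

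Theorem~\ref{thm:one} is a quantitative instance of Polyak's principle that regular $C^{1,1}$ maps take small balls to convex sets \cite{polyak}. Rei{\ss}ig \cite[Corollary~3.3]{reissig} gave an exact second-order criterion for diffeomorphisms. Proving convexity of an image through supporting hyperplanes is a standard method; see, for example, \cite{dymarsky}. Finally, our proof of Theorem~\ref{thm:spd} condenses that of \cite{shi}, which already separates the scalar and trace-free parts of the logarithm.

\subsection{Layout}

Section~\ref{s:background} fixes notation. Section~\ref{s:euclid} proves the main theorem and states its companion for unsquared distances. Section~\ref{s:spd} treats positive definite matrices, and Section~\ref{s:conclusion} concludes. The two secondary theorems are proved in the appendices.

\section{Background and general framework}\label{s:background}

\begin{definition}
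For $p\ge1$ and reference points $r=(r_1,\dots,r_\ell)$ in a metric space with distance $d$, the $p$-Fr\'echet map is $F_r^p(x)=(d(x,r_1)^p,\dots,d(x,r_\ell)^p)$.
\end{definition}

In $\R^m$ we take $\ell=m$ affinely independent reference points, unless stated otherwise. Their affine hull is a hyperplane $H^0$, which bounds two open half-spaces $H^\pm$. We choose Cartesian coordinates $x=(y,t)\in\R^{m-1}\times\R$ such that
\[
H^0=\{t=0\},\qquad H^\pm=\{\pm t>0\},\qquad r_i=(a_i,0).
\]
If $x\notin H^0$, then $x,r_1,\dots,r_m$ are affinely independent, so the vectors $x-r_i$ form a basis. We write $\one=(1,\dots,1)$.

An \emph{ellipsoid} is the image of a ball under an affine bijection. A \emph{solid paraboloid} is the image of $\{(y,w):w\ge\|y\|^2\}$ under an affine bijection; this closed region is what \cite{shi} calls the interior of a paraboloid. Balls $B(c,\rho)$ are closed and have radius $\rho>0$. Open balls are covered in Remark~\ref{rem:open}.

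\section{Fr\'echet maps on Euclidean space}\label{s:euclid}

\subsection{The case $p=2$}

\begin{theorem}\label{thm:main}
Let $r_1,\dots,r_m\in\R^m$ be affinely independent, and let $F=F_r^2$.
\begin{enumerate}
\item The range $F(\R^m)$ is a solid paraboloid.
\item If $B=B(c,\rho)$ lies in $H^+$ or in $H^-$, then $F(B)$ is an ellipsoid. Explicitly,
\begin{equation}\label{eq:ellipsoid}
F(B)=F(c)+\rho^2\one+J\,B(0,\rho),
\end{equation}
where $J$ is the matrix with rows $2(c-r_i)^{\mathsf T}$.
\item If $B_1,B_2$ are disjoint balls in the same half-space $H^+$ or $H^-$, then a hyperplane strictly separates $F(B_1)$ from $F(B_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We have
\begin{equation}\label{eq:lift}
F(y,t)=T(y,\|y\|^2+t^2),\qquad\text{where}\quad T(y,w)=\big(w-2\langle a_i,y\rangle+\|a_i\|^2\big)_{i=1}^m .
\end{equation}
The affine map $T$ is bijective, since an affine function $a\mapsto w-2\langle a,y\rangle$ that vanishes at the $m$ affinely independent points $a_i\in\R^{m-1}$ is zero. Hence $F(\R^m)=T\{w\ge\|y\|^2\}$ is a solid paraboloid. Also, $F(y,t)$ determines $y$ and $t^2$, so $F$ is injective on each half-space.

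(2) Subtract the equation of the sphere $\partial B$ from each coordinate of $F$:
\[
L(x):=F(x)-\big(\|x-c\|^2-\rho^2\big)\one=F(c)+\rho^2\one+J(x-c).
\]
The first expression shows that $L=F$ on $\partial B$. The second shows that $L$ is an affine bijection, because the vectors $c-r_i$ form a basis.

Let $[u,v]$ be a chord of $B$ in the $t$-direction, with $u=v$ allowed. Along it, $y$ is constant and $t^2$ is monotone, as $t$ does not change sign. Since $F(y,t)=F(y,0)+t^2\one$, the image of the chord is the segment joining $F(u)$ to $F(v)$. Thus
\[
F([u,v])=[F(u),F(v)]=[L(u),L(v)]=L([u,v]).
\]
These chords cover $B$, so $F(B)=L(B)$.

(3) The two images are compact and convex by (2), and disjoint by injectivity. They are therefore strictly separated by a hyperplane.
\end{proof}

The next two remarks are by-products of the proof.

\begin{remark}\label{rem:any}
The chord argument uses only that the reference points lie in a hyperplane missing $B$. Formula \eqref{eq:ellipsoid} therefore holds for any number $\ell$ of such points, independent or not, with $J$ of size $\ell\times m$. In particular, it applies when $\ell<m$ and the map reduces dimension.
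\end{remark}

\begin{remark}\label{rem:sep}
A separating hyperplane can be written down. For disjoint balls $B_j=B(c_j,\rho_j)\subset H^+$ with $c_j=(b_j,h_j)$, define affine functions $g_j$ on $\R^m$ by
\[
g_j(T(y,w))=\frac{w-2\langle b_j,y\rangle+\|c_j\|^2-\rho_j^2}{h_j}.
\]
By \eqref{eq:lift}, $g_j(F(x))=2t+(\|x-c_j\|^2-\rho_j^2)/h_j$. Hence $g_1-g_2$ is negative on $F(B_1)$ and positive on $F(B_2)$.
\end{remark}

\subsection{The case $p=1$}

For unsquared distances, convexity can be guaranteed by looking at the reference points from the center of the ball alone. For $c\notin H^0$, put
\[
d_c=\min_i\|c-r_i\|,\qquad
\mu_c=\max_{i\ne j}\frac{|\langle c-r_i,c-r_j\rangle|}{\|c-r_i\|\,\|c-r_j\|},
\]
with $\mu_c=0$ if $m=1$.

\begin{theorem}\label{thm:one}
Let $r_1,\dots,r_m\in\R^m$ be affinely independent, and let $B=B(c,\rho)$ lie in $H^+$ or in $H^-$. If $B$ is contained in the cross-polytope
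\[
C=\Big\{c+\sum_{i=1}^m\beta_i(r_i-c):\ \sum_{i=1}^m|\beta_i|\le1\Big\},
\]
then $F_r^1(B)$ is convex. The inclusion $B\subset C$ holds whenever
\begin{equation}\label{eq:coh}
m\rho^2\le\big(1-(m-1)\mu_c\big)\,d_c^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:one}. In \cite[Theorem~3]{shi}, the ball lies in a compact subset $A$ of one half-space, and the hypothesis is
\[
\frac{\rho}{d(r,A)}<\frac{\kappa}{\sqrt m},\qquad\text{where}\quad d(r,A)=\min_{x\in A}d_x,\quad \kappa=1-(m-1)\max_{x\in A}\mu_x .
\]
This forces $0<\kappa\le1$ and $m\rho^2<\kappa^2d(r,A)^2\le\kappa\,d_c^2$, which implies \eqref{eq:coh}. So Theorem~\ref{thm:one} contains that result. If the vectors $r_i-c$ are orthogonal and of equal length, then $d_c/\sqrt m$ is the distance from $c$ to $H^0$, and \eqref{eq:coh} admits every ball about $c$ that fits in the half-space.

\begin{remark}\label{rem:open}
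Both theorems hold for open balls. In Theorem~\ref{thm:main}, use open chords in (2), and the separation of disjoint open convex sets in (3). In Theorem~\ref{thm:one}, the image of an open ball is the increasing union of the convex images of the smaller concentric closed balls.
\end{remark}

\section{SPD matrices}\label{s:spd}

\subsection{The Riemannian structure}

Let $\Sym(n)$ be the space of real symmetric $n\times n$ matrices, of dimension $m=n(n+1)/2$. Let $\SPD(n)$ be its positive definite cone, with the affine-invariant metric $\langle V,W\rangle_Q=\operatorname{Tr}(Q^{-1}VQ^{-1}W)$. We use two standard facts \cite{pennec18,pennec20}. First, $\exp_Q:\Sym(n)\to\SPD(n)$ is a diffeomorphism with inverse
\[
\log_QR=Q^{1/2}\log(Q^{-1/2}RQ^{-1/2})\,Q^{1/2}.
\]
Second, the gradient of $d(\cdot,R)^2$ at $Q$ is $-2\log_QR$.

\subsection{Reference points of equal determinant}

Fix $R_1,\dots,R_m\in\SPD(n)$. By the gradient formula, the singular set $S$ of their squared Fr\'echet map consists of the $Q$ for which
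\begin{equation}\label{eq:rel}
\sum_{i=1}^m\lambda_i\log_QR_i=0
\end{equation}
has a solution $\lambda\ne0$. Their exponential barycentric subspace $\EBS$ \cite{pennec18} consists of the $Q$ for which \eqref{eq:rel} has a solution with $\sum_i\lambda_i=1$. For $\tau>0$, let $\SPD_\tau(n)=\{P\in\SPD(n):\det P=\tau\}$. This hypersurface plays the part of $H^0$.

\begin{theorem}[{\cite[Theorem~6]{shi}}]\label{thm:spd}
If $R_1,\dots,R_m\in\SPD_\tau(n)$, then $\EBS\subseteq\SPD_\tau(n)\subseteq S$. Suppose further that no set $\exp_P(H)$, with $P\in\SPD_\tau(n)$ and $H\subset\Sym(n)$ an affine subspace of dimension at most $m-2$, contains all the $R_i$. Then the three sets coincide, and the squared Fr\'echet map is an immersion on $\{\det>\tau\}$ and on $\{\det<\tau\}$.
\end{theorem}

The proof is in Appendix~\ref{app:spd}.

\section{Conclusion and future perspectives}\label{s:conclusion}

The matrix $J$ in \eqref{eq:ellipsoid} is $DF(c)$. So the image of a ball that misses $H^0$ is exactly its image under the linearization of $F$ at the center, translated by $\rho^2\one$. The proof relies on the difference of two squared distances being affine, which is special to flat space. Finding a substitute that separates the images of balls in $\SPD(n)$ is a natural next step.

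\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Write $G=F_r^1$ and $K=G(B)$. In the first two steps we assume $B\subset C$.

\vskip1ex
$\bullet$ \textbf{Supporting hyperplanes.} Let $x\in\partial B$, and write $x-c=\sum_{i=1}^m\beta_i(r_i-c)$ with $0<\sum_{i=1}^m|\beta_i|\le1$. Put $r_0=c$ and $\beta_0=1-\sum_{i=1}^m\beta_i\ge0$, so that $x=\sum_{i=0}^m\beta_ir_i$ with weights of sum $1$. Expanding the squares about $x$ gives Leibniz's barycenter identity
\[
\sum_{i=0}^m\beta_i\big(\|z-r_i\|^2-\|x-r_i\|^2\big)=\|z-x\|^2 .
\]
For $z\in B$, the term $i=0$ is at most zero. For $i\ge1$, put $\delta_i=G_i(z)-G_i(x)$. The $i$th term is then $\beta_i(2G_i(x)\delta_i+\delta_i^2)$, and $|\delta_i|\le\|z-x\|$ by the triangle inequality. Therefore
\[
2\sum_{i=1}^m\beta_iG_i(x)\,\delta_i\ \ge\ \|z-x\|^2-\sum_{i=1}^m\beta_i\delta_i^2\ \ge\ 0 .
\]
Thus the vector $\lambda=(\beta_iG_i(x))_{i=1}^m$ satisfies $\langle\lambda,k-G(x)\rangle\ge0$ for all $k\in K$. It is nonzero because every $G_i(x)$ is positive.

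\vskip1ex
$\bullet$ \textbf{Convexity.} Off $H^0$, the rows $(x-r_i)/\|x-r_i\|$ of $DG(x)$ form a basis. By the inverse function theorem, $G$ takes interior points of $B$ to interior points of $K$. So the compact set $K$ has an interior point $o$, and each of its boundary points is $G(x)$ for some $x\in\partial B$.

Given $q\notin K$, choose $b\in\partial K$ strictly between $o$ and $q$, and take the vector $\lambda$ found above for $b$. Since $o$ is interior, $\langle\lambda,o-b\rangle>0$, and hence $\langle\lambda,q-b\rangle<0$. Every $q\notin K$ is thus excluded by a half-space containing $K$, so $K$ is convex.

\vskip1ex
$\bullet$ \textbf{Condition \eqref{eq:coh} implies $B\subset C$.} Let $x\in B$. Expand $x-c=\sum_i\beta_i(r_i-c)$ and put $\gamma_i=|\beta_i|\,\|r_i-c\|$. By the Cauchy--Schwarz inequality, $\sum_{i\ne j}\gamma_i\gamma_j\le(m-1)\sum_i\gamma_i^2$ and $m\sum_i\gamma_i^2\ge d_c^2(\sum_i|\beta_i|)^2$. With \eqref{eq:coh}, these give
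\[
\rho^2\ge\|x-c\|^2\ge\sum_i\gamma_i^2-\mu_c\sum_{i\ne j}\gamma_i\gamma_j
\ge\big(1-(m-1)\mu_c\big)\sum_i\gamma_i^2
\ge\rho^2\Big(\sum_i|\beta_i|\Big)^2 .
\]
Hence $x\in C$. \qed

\section{Proof of Theorem \ref{thm:spd}}\label{app:spd}

Write $Q\in\SPD(n)$ as $Q=e^sP$ with $s\in\R$ and $P\in\SPD_\tau(n)$. The matrices $W_i=\log(P^{-1/2}R_iP^{-1/2})$ have trace $\log(\det R_i/\det P)=0$, and
\[
\log_QR_i=Q^{1/2}(W_i-s\,\Id)\,Q^{1/2}.
\]
Taking the trace of $\sum_i\lambda_i(W_i-s\,\Id)$ shows that \eqref{eq:rel} is equivalent to
\begin{equation}\label{eq:split}
\sum_i\lambda_iW_i=0\qquad\text{and}\qquad s\sum_i\lambda_i=0 .
\end{equation}
If $Q\in\EBS$, the second equation gives $s=0$. If $s=0$, then \eqref{eq:split} has a nonzero solution, because the $m$ matrices $W_i$ lie in the trace-free subspace, of dimension $m-1$. This proves both inclusions.

The further hypothesis says that, for each $P\in\SPD_\tau(n)$, the vectors $\log_PR_i$ are affinely independent. The $W_i$ are then affinely independent too. So every nonzero solution of \eqref{eq:split} has $\sum_i\lambda_i\ne0$ and can be rescaled to have sum $1$. Hence $S\subseteq\EBS$, and the three sets coincide. In particular, the differential is invertible wherever $\det Q\ne\tau$. \qed

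\end{document}
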